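# Storage and Cycle Length of Linear Iterative Methods for Systems with Eigenvalues in a Sector

Claude

*Autonomous unpublished manuscript*

## Abstract

When the eigenvalues of a basic iteration matrix $G$ lie in a real interval below 1, a stationary second-degree method attains the asymptotic rate of the optimum semi-iterative method. We determine what replaces this fact when the eigenvalues of $I-G$ are known only to satisfy $1/\kappa\le|\lambda|\le1$ and $|\arg\lambda|\le\theta$, with $0<\theta<\pi/2$ fixed. We allow every consistent linear method with real scalar parameters that carries $m$ vectors and repeats a fixed cycle of $s$ multiplications by $G$. Put $\alpha=2-2\theta/\pi$, $N=\kappa^{1/\alpha}$ and $L=\log(N/s)$. For $s<N$, the least worst-case asymptotic number of multiplications per digit is, within constant factors,
$$N\exp\{(\alpha-1)L\,e^{-\Theta(m/L)}\}.$$
For bounded $m$ this has order $\kappa/s^{\alpha-1}$, as for first-degree methods. As $L\to\infty$, the storage needed to reach the semi-iterative order $N$ is asymptotic to $\pi^{-2}L\log L$.

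## 1 Introduction

Let
$$Au=b\tag{1}$$
be a real nonsingular system with solution $\bar u$, and let
$$u^{(n+1)}=Gu^{(n)}+k\tag{2}$$
be a basic method for it. Thus $B=I-G$ is nonsingular and $k=B\bar u$. We suppose that the eigenvalues of $B$ are known to lie in
$$K=\{\lambda:\ 1/\kappa\le|\lambda|\le1,\ |\arg\lambda|\le\theta\},\qquad \kappa\ge2,\quad 0<\theta<\pi/2.\tag{3}$$

One can accelerate (2) by keeping more vectors, or by letting the parameters vary. To treat both at once, let $U^{(n)}$ be a column of $m$ vectors, the first of which is $u^{(n)}$, and consider
$$\begin{cases}U^{(0)}=V_0(B)u^{(0)}+V_1(B)k,\\ U^{(n+1)}=T(B)U^{(n)}+V_2(B)k.\end{cases}\tag{4}$$
Here $T$ is an $m\times m$ matrix of real polynomials of degree at most $s$, and the $V_i$ are columns of real polynomials. We require *consistency*: for every $G$, the choice $u^{(0)}=\bar u$ must give $u^{(n)}=\bar u$ for all $n$. We call (4) an **$(m,s)$-method** and charge $s$ multiplications for each cycle.

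The class contains the stationary methods of degree $m$ whose coefficients are polynomials of degree $s$ in $G$. It also contains the $m$-vector methods whose parameters repeat with period $s$, even when each step multiplies all $m$ vectors by $G$.

For $\theta=0$, Young and Kincaid [18] determine the optimum stationary second-degree method and show that its asymptotic rate does not depend on the parameter of the first step. That rate equals the rate of the Chebyshev semi-iterative method (see also Golub and Varga [6]). So $m=2$, $s=1$ suffices, and periodic parameters gain nothing (Wu et al. [15]).

For complex eigenvalues, semi-iterative methods were studied by Eiermann, Niethammer and Varga [4]. Stationary methods of higher degree were studied by Niethammer and Varga [11] and Gutknecht [8]. Chen et al. [3] study the number of multiplications needed on the sets (3). In a stochastic setting, Yarotsky and Velikanov [17] show that stationary methods with finite storage cannot improve a convergence exponent. Yarotsky [16] improves it by means of conformal maps with a corner, which he approximates by rational functions. We know of no earlier lower bound for (3) that depends on both $m$ and $s$.

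Let
$$\alpha=2-\frac{2\theta}{\pi},\qquad N=\kappa^{1/\alpha},\qquad L=\log\frac Ns .\tag{5}$$
The optimum semi-iterative method needs on the order of $N$ multiplications per digit. Theorem 1 gives the corresponding cost of $(m,s)$-methods for every $m$ and every $s<N$.

The main work lies in the lower bounds. A stationary method with one matrix-vector product per step is described by a rational function of degree at most $m$. An $(m,s)$-method is described by an algebraic function with up to $ms$ branches, and the estimates must not deteriorate as branches are added.

## 2 Convergence Analysis

The letters $c$ and $C$ denote positive constants that depend only on $\theta$, unless we say otherwise. We assume throughout that $1\le s<N$.

By (4), $u^{(n)}=P_n(B)u^{(0)}+Q_n(B)k$ for certain polynomials $P_n$ and $Q_n$. Consistency means that $P_n+\lambda Q_n=1$. Hence $P_n(0)=1$ and $u^{(n)}-\bar u=P_n(B)(u^{(0)}-\bar u)$. As in [18], we measure convergence by the **virtual asymptotic average spectral radius** $\rho$. It determines the **cost** $W$:
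$$\rho=\limsup_{n\to\infty}\Big(\max_{\lambda\in K}|P_n(\lambda)|\Big)^{1/n},\qquad W=\frac{s}{\log(1/\rho)}.\tag{6}$$
If $\rho\ge1$ we put $W=\infty$. Let $W_{m,s}$ be the infimum of $W$ over all $(m,s)$-methods. In this section and the next, we fix a method with $\rho<1$.

We first eliminate the starting procedure.

**Lemma 1.** *There is a real polynomial*
$$\chi(z,\lambda)=z^m+\sum_{j=1}^m c_j(\lambda)z^{m-j},\qquad \deg c_j\le js,\tag{7}$$
*such that $\chi(1,0)=0$ and, for $\lambda\in K$, all roots of $\chi(\cdot,\lambda)$ satisfy $|z|\le\rho$.*

*Proof.* The series $\sum P_n(\lambda)z^{-n-1}$ is the first entry of $(zI-T(\lambda))^{-1}V_0(\lambda)$. Write it in lowest terms over $\mathbb R(\lambda)$, with a denominator $\chi$ that is monic in $z$. Since $\chi$ divides $\det(zI-T)$, Gauss's lemma shows that its coefficients are polynomials in $\lambda$. So are those of the numerator. The roots of $\chi$ are eigenvalues of $T(\lambda)$ and hence are $O(|\lambda|^s)$, which gives the degree bounds.

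For all but finitely many $\lambda$, each root is a pole of the sum of the series. It therefore has modulus at most $\rho$ if $\lambda\in K$. Continuity covers the remaining points of $K$. At $\lambda=0$ the sum is $1/(z-1)$, so $\chi(1,0)=0$. Finally, multiply $\chi$ by a power of $z$ to make its degree $m$. ∎

Let $\Sigma$ be the closed sector $|\arg v|\le\theta$, and put
$$\lambda(v)=\frac{v+1/\kappa}{v+1},\qquad D=ms,\qquad X(z,v)=(1+v)^D\chi(z,\lambda(v)).$$
Then $X$ is a polynomial, and $\lambda(v)$ maps $\Sigma\cup\{\infty\}$ onto a lens contained in $K$. The function $\omega(v)=(-v)^{1/\alpha}$ maps the complement of $\Sigma$ onto the right half-plane. The points $\lambda=0$ and $\lambda=\infty$ correspond to $\omega=1/N$ and $\omega=1$.

The logarithm of the largest root modulus of $\chi(\cdot,\lambda)$ is subharmonic in $\lambda$ [13], and it is at most $s\log|\lambda|+O(1)$ at infinity. By the maximum principle, for $\lambda$ outside the lens every root satisfies
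$$|z|\le\rho\,\Big|\frac{1+\omega}{1-\omega}\Big|^s.\tag{8}$$
Taking $\lambda=0$ and $z=1$, we get
$$W\ge cN,\qquad\text{and hence}\qquad \rho\ge c.\tag{9}$$

We shall often use the gradient estimate for harmonic functions in the following form. If $\log q$ is analytic and $|\arg q|\le\gamma$ in a disc of radius $c|v|$ about $v$, then
$$|vq'(v)/q(v)|\le C\gamma.\tag{10}$$

We also need a smoothed count of zeros. For a real polynomial $p$ with zeros $v_i\notin\Sigma$, put $\omega_i=\omega(v_i)$ and
$$\nu_p(r)=\sum_i h(r^{1/\alpha},\omega_i),\qquad h(x,\omega)=\operatorname{Re}\frac{x}{x+\omega}=\frac{x(x+\operatorname{Re}\omega)}{|x+\omega|^2}.$$
The Stieltjes representation of $1/(1+y^{1/\alpha})$ gives
$$\nu_p(r)=\int_0^\infty\frac{tp'(t)}{p(t)}\,\varphi(t/r)\,\frac{dt}t,\qquad \varphi(t)=\frac{\pi^{-1}\sin(\pi/\alpha)}{t^{1/\alpha}+2\cos(\pi/\alpha)+t^{-1/\alpha}}.\tag{11}$$
Here $\varphi>0$ and $\int_0^\infty\varphi\,dt/t=1$. Directly from the formula for $h$, we have
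$$0<h(x,\omega)\le x/|\omega|,\qquad h(x,\omega)\ge\tfrac12\ \text{ if }|\omega|\le x,\tag{12}$$
and, if $x\le x'\le|\omega|$,
$$h(x',\omega)\ge\frac{x'^2}{4|\omega|^2},\qquad h(x,\omega)\le\frac{4x}{x'}\,h(x',\omega).\tag{13}$$

## 3 Basic Theorem

**Theorem 1.** *Fix $0<\theta<\pi/2$. There are constants $c,C>0$, depending only on $\theta$, such that the following statements hold for all $\kappa\ge2$, $m\ge1$ and $1\le s<N$.*

*(a) We have*
$$cN\exp\{(\alpha-1)Le^{-Cm/L}\}\ \le\ W_{m,s}\ \le\ CN\exp\{(\alpha-1)Le^{-m/L}\}.\tag{14}$$

*(b) Let $\eta>0$ and $\beta\ge1$, and let $L$ be sufficiently large in terms of $\theta,\eta,\beta$. If $m\ge(1+\eta)\pi^{-2}L\log L$, then $W_{m,s}\le CN$. If $m\le(1-\eta)\pi^{-2}L\log L$, then $W_{m,s}\ge\beta N$.*

The upper bounds are proved in Section 4. The lower bounds rest on Lemma 2, which is effective for small $m/L$, and Lemma 3, which covers the remaining range.

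**Lemma 2.** *We have $W\ge C^{-m}\kappa/s^{\alpha-1}$.*

*Proof.* Write
$$X(1+w,v)=\sum_{j=0}^m\binom mj e_j(v)\,w^{m-j},\qquad e_0=(1+v)^D.$$
For $v\in\Sigma$, the roots lie in the disc $|w+1|\le\rho$. Laguerre's theorem [10] says that if all zeros of a polynomial lie in a disc, then so do those of its polar derivative with respect to any exterior point. The polar derivatives with respect to $\infty$ and $0$ delete the last and the first of the $e_j$, respectively. Hence each polynomial
$$\sum_{l=0}^i\binom il e_{j-i+l}(v)\,w^{i-l},\qquad 1\le i\le j\le m,\tag{15}$$
has $i$ zeros in the same disc.

Put $f_j=e_j/e_{j-1}$ for $j\ge1$, and $f_0=2$. The case $i=1$ of (15) gives $|f_j-1|\le\rho$ on $\Sigma$ for $j\ge1$. Thus each $e_j$ has degree $D$ and has no zeros in $\Sigma$. Write $\nu_j=\nu_{e_j}$. By (10) and (11),
$$|vf_j'/f_j|\le C\quad(|\arg v|\le\theta/2),\qquad |\nu_j-\nu_{j-1}|\le C.\tag{16}$$
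We also have
$$f_j(t)\le9f_{j-2}(t)\qquad(t>0,\ j\ge2).\tag{17}$$
For $j\ge3$ this is the Hurwitz inequality for the cubic (15). For $j=2$ it follows from $f_2\le2$.

Call a pair $(j,r)$ *active* if $\nu_j(r)\ge1/8$. We shall show that every active pair with $j\ge1$ leads to an active pair $(i,r')$ with
$$0\le i<j,\qquad f_i(r')/r'\ge c\,f_j(r)/r.\tag{18}$$

*Choice of $r'$.* For $t\ge256r$ we have $\nu_j(t)\ge1/2$. This follows from (12) if $e_j$ has a zero in $|v|\le t$, and from (13) if it has none. Let $r'$ be the least $t\ge256r$ with $\nu_{j-1}(t)\ge1/8$. It exists because $\nu_{j-1}(t)\to D$. We claim that
$$f_j(r')/r'\ge c\,f_j(r)/r.\tag{19}$$

Let $M>256$ be a large constant. If $r'\le Mr$, then (19) follows from (16). Otherwise $\nu_{j-1}(r')=1/8$, and so $\nu_j(r')\le C_1$. By (12), the disc $|v|\le r'$ contains no zero of $e_{j-1}$ and at most $2C_1$ zeros $v_l$ of $e_j$. One of the $v_l$ has modulus at most $Mr$. Indeed, otherwise (12) and (13) would give $\nu_j(r)\le6C_1M^{-1/\alpha}<1/8$.

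By (13), the remaining zeros $v$ of $e_j$ and $e_{j-1}$ satisfy $\sum(r'/|v|)^2\le C$. Hence, for $0<t\le r'/2$,
$$\frac{tf_j'(t)}{f_j(t)}=\sum_l\frac t{t-v_l}+\gamma t+O(t^2/r'^2),$$
with $\gamma$ independent of $t$. Since $v_l\notin\Sigma$, we have $|t-v_l|\ge c(t+|v_l|)$. Setting $t=r'/2$ and using (16), we find $|\gamma|\le C/r'$. Integration now gives
$$\frac{f_j(r'/2)}{f_j(r)}\ge c\prod_l\frac{r'+|v_l|}{r+|v_l|}\ge c\,\frac{r'}r .$$
Together with (16), this proves (19).

Let $\delta>0$ be a small constant. There are two cases.

*Case $f_{j-1}(r')\ge\delta f_j(r')$.* The pair $(j-1,r')$ is active and satisfies (18). This case always occurs when $j=1$.

*Case $f_{j-1}(r')<\delta f_j(r')$.* Put $q=f_{j-1}f_j=e_j/e_{j-2}$. By (15), the roots $w_1,w_2$ of $w^2+2f_{j-1}w+q$ have negative real parts for $v\in\Sigma$. Therefore
$$|\operatorname{Im}q|\le|\operatorname{Re}(w_1+w_2)|\max_l|w_l|\le2|f_{j-1}|\big(2|f_{j-1}|+|q|^{1/2}\big).$$
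With $y=|f_{j-1}/f_j|$, this says that $|\sin\arg q|\le4y+2\sqrt y$.

Fix a constant $M'$. By (16), $y=O(\delta)$ on the connected set where $|\arg v|\le\theta/2$ and $1/(4M')\le|v|/r'\le2M'$. Since $q>0$ on the positive axis, $\arg q=O(\sqrt\delta)$ on this set. By (10), $tq'(t)/q(t)=O(\sqrt\delta)$ for $1/M'\le t/r'\le M'$. For all other $t>0$ it is bounded by $C$.

Choose first $M'$ large and then $\delta$ small. Then (11) gives $|\nu_j(r')-\nu_{j-2}(r')|\le1/4$. Since $\nu_j(r')\ge1/2$, the pair $(j-2,r')$ is active. It satisfies (18) by (17) and (19).

We now apply (18) repeatedly. Because $\chi(1,0)=0$, we have $e_m(-1/\kappa)=0$. So $(m,1/\kappa)$ is active, and $f_m(1/\kappa)\ge1-\rho$. After at most $m$ steps we reach an active pair $(0,r)$ with $2/r\ge c^m(1-\rho)\kappa$. But $\nu_0(r)\le Dr^{1/\alpha}$, so $r\ge(8ms)^{-\alpha}$. Thus $1-\rho\le C^ms^\alpha/\kappa$. By (9), $\log(1/\rho)\le C(1-\rho)$, and the lemma follows. ∎

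**Lemma 3.** *There is a constant $C_0$, and for each $\eta>0$ a constant $c_\eta=c_\eta(\theta)>0$, such that*
$$\Delta:=\log(C_0mW/N)\ \ge\ c_\eta L\exp\{-(1+\eta)\pi^2m/L\}.$$

*Proof.* By (9), we can take $C_0$ so large that $\Delta\ge1$. We may assume $\eta<1/10$. We may also assume that $\varepsilon=\Delta/L$ is smaller than any given constant depending on $\theta$ and $\eta$, since otherwise there is nothing to prove. Note that $L\ge1/\varepsilon$. In Steps 3 and 4, constants may depend on $\eta$.

*Step 1: a matrix function with positive real part.* Put $z=\sqrt\rho\,(1+w)$, where $\operatorname{Re}w\ge0$. Then $|z|>\rho$. So $X(z,\cdot)$ has leading coefficient $\chi(z,1)\ne0$ and has $D$ zeros $v_i(w)$, all outside $\Sigma$. They tend to $-1$ as $w\to\infty$.

Apply the function $(-v)^{-1/\alpha}$ to the companion matrix of this polynomial. The result $Z_0(w)$ is analytic for $\operatorname{Re}w>0$ and continuous on the closed half-plane, including $\infty$. Its eigenvalues $1/\omega_i(w)$ have positive real parts.

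We use a similarity argument from the spectral interpolation theory of Bercovici, Foias and Tannenbaum [1]. On the imaginary axis, the equation $PZ_0+Z_0^*P=I$ has a positive definite solution with $P$ and $P^{-1}$ bounded. By the Wiener–Masani theorem [14], such a function factors almost everywhere as $P=\Omega^*\Omega$, where $\Omega$ and $\Omega^{-1}$ are bounded and analytic in the half-plane.

Thus $Z=\Omega Z_0\Omega^{-1}$ is bounded and analytic, and $M(u)=\pi^{-1}\operatorname{Re}Z(iu)$ is positive definite almost everywhere. Here $\operatorname{Re}Z=(Z+Z^*)/2$ and $\operatorname{Im}Z=(Z-Z^*)/2i$. The Poisson formula gives
$$Z(w)=i\operatorname{Im}Z(1)+\int_{-\infty}^\infty\Big(\frac1{w-iu}-\frac{iu}{1+u^2}\Big)M(u)\,du.\tag{20}$$
Although $Z$ has order $ms$, the function
$$\sigma(w)=\operatorname{tr}Z(w)^\alpha=-\sum_i\frac1{v_i(w)}=\frac{\partial_vX(z,0)}{X(z,0)}\tag{21}$$
is rational of degree at most $m$.

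*Step 2: the size of $Z$ at two points.* Let $\tau=\rho^{-1/2}-1$. By (9), $\tau$ is comparable to $s/W$, and $\tau\le Ce^{-L}$. At $w=\tau$ we have $z=1$, so $Z(\tau)$ has the eigenvalue $N$. Hence $\|\operatorname{Re}Z(\tau)\|\ge N$.

Now take $w=1$ and $p=X(2\sqrt\rho,\cdot)$. By (8), every $|\omega_i|\ge c/s$. On $\Sigma$, the function $p/(1+v)^D$ is a product of $m$ factors with positive real parts. So (10) and (11) give $\nu_p(x^\alpha)\le Dx+Cm$.

By (12), at most $Cmsx$ of the $\omega_i$ have modulus at most $x$. Also, $\operatorname{Re}(1/\omega_i)\le4h(x,\omega_i)/x$ for $x=c/s$. It follows that
$$\sum_i|\omega_i|^{-\alpha}\le Cms^\alpha,\qquad \operatorname{tr}\operatorname{Re}Z(1)\le Cms.$$

Let $\|\cdot\|_\alpha$ denote the $\ell^\alpha$ norm of the singular values. Macaev's theorem [5] says that taking the strictly upper triangular part is bounded in this norm, independently of the order of the matrix, when $1<\alpha<\infty$. In Schur form, $Z(1)$ is its diagonal plus the strictly upper triangular part of $2\operatorname{Re}Z(1)$. Put $y_0=\tau N$. For $C_0$ large enough, we obtain
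$$\|Z(1)\|_\alpha\le Cms\le e^\Delta y_0.\tag{22}$$

*Step 3: at most scales, $w^\alpha\sigma(w)$ is nearly constant.* Define the nondecreasing matrix function
$$H(x)=\int_{|u|\le\min(e^x,1)}M(u)\,du\ \le\ 2\operatorname{Re}Z(1),$$
and let $x_0=-(1-\eta)L$. By (20) and (22),
$$y_0\le\Big\|\int\frac{\tau^2M(u)}{\tau^2+u^2}\,du\Big\|\le\|H(x_0)\|+2\tau^2e^{-2x_0}e^\Delta y_0 .$$
The last term is at most $Ce^{\Delta-2\eta L}y_0\le y_0/2$. Consequently, $a(x)=\log\operatorname{tr}H(\max(x,x_0))^\alpha$ is nondecreasing, with total increase at most $5\Delta$.

By the Hardy–Littlewood weak type inequality, there is a set $\mathcal G\subset[-(1-2\eta)L,-\eta L]$, of measure at least $(1-4\eta)L$, such that
$$a(x+j)-a(x-j)\le C\varepsilon j\qquad(x\in\mathcal G,\ j\ge1).\tag{23}$$

Fix $x\in\mathcal G$ and a constant $J=J(\eta)$, to be chosen in Step 4. Write $t=e^x$ and $H=H(x)$. Let $|\arg w|\le\pi/2-\eta$ and $|\log|w|-x|\le J+1$. Then $|w|\le1$ and $|w-iu|\ge c(t+|u|)$. So (20) gives
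$$E:=wZ(w)-H=\int_{|u|\le1}\mu(u)M(u)\,du+E_0,$$
where the scalar kernel $\mu$ and the remainder satisfy
$$|\mu(u)|\le C\min(|u|/t,\ t/|u|),\qquad \|E_0\|_\alpha\le Ct\|Z(1)\|_\alpha .$$
We use the fact that $\|\int\mu M\|_\alpha\le4\|\int|\mu|M\|_\alpha$. Both $E_0$ and the integral over $|u|<e^{x_0}$ have norm at most $Ce^{-\eta L/2}\|H\|_\alpha\le C\varepsilon\|H\|_\alpha$.

For the rest of the integral, put $H_j^+=H(x+j)$, $H_j^-=H(\max(x-j,x_0))$ and $D_j=H_j^+-H_j^-$. Then
$$\int_{e^{x_0}\le|u|\le1}|\mu|M\,du\le C\sum_{j\ge1}e^{-j}D_j .$$
The power $\alpha-1\in(0,1)$ preserves the order of positive semidefinite matrices [2]. Each of $H$, $D_j$ and $H_j^-$ is at most $H_j^+$. With (23), this gives
$$\max\{\operatorname{tr}H^{\alpha-1}D_j,\ \operatorname{tr}D_j^\alpha\}\le\operatorname{tr}(H_j^+)^{\alpha-1}D_j\le\operatorname{tr}(H_j^+)^\alpha-\operatorname{tr}(H_j^-)^\alpha\le C\varepsilon je^{C\varepsilon j}\operatorname{tr}H^\alpha .$$
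Sum over $j$, and use Hölder's inequality for the two small terms. We find
$$|\operatorname{tr}H^{\alpha-1}E|+\|E\|_\alpha^\alpha\le C\varepsilon\operatorname{tr}H^\alpha .$$

Lemma 4 below, applied to $Y=wZ(w)$, now shows that $w^\alpha\sigma(w)=(1+O(\varepsilon))\operatorname{tr}H^\alpha$. Put $F=\alpha+w\sigma'/\sigma$. By Cauchy's estimate,
$$|F(w)|\le C\varepsilon\qquad\text{if }\ |\arg w|\le\pi/2-2\eta,\quad|\log|w|-x|\le J,\quad x\in\mathcal G.\tag{24}$$

*Step 4: counting poles.* The following estimate is in the spirit of Gonchar [7]. By (21), $F$ is rational of degree at most $2m$. By the argument principle, its mean over any circle $|w|=e^x$ free of poles lies in $\alpha+\mathbb Z$. So every circle $|w|=e^x$ has a point $w_x$ where $|F|\ge d:=\min(\alpha-1,2-\alpha)$.

For $x\in\mathcal G$, (24) places $w_x$ in the sector
$$\Xi=\{\pi/2-2\eta<\arg w<3\pi/2+2\eta\},$$
whose opening is $\vartheta=\pi+4\eta$. In the variable $\log w$, this sector is a strip. We can therefore choose $J$ so that the part of $\partial\Xi$ with $|\log|w|-x|\le J$ has harmonic measure at least $1-\eta$ from every point of $\Xi$ of modulus $e^x$. Mapping $\Xi$ onto a half-plane shows that its Green's function satisfies
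$$g_\Xi(w_x,w')\le\log\coth\frac{\pi|x-\log|w'||}{2\vartheta}.$$
The integral of the right side over $x\in\mathbb R$ is $\pi\vartheta/2$.

Apply the Poisson–Jensen formula [13] in $\Xi$ to $F/(F-\zeta)$ at the point $w_x$. Discard the contribution of the zeros, and average over $|\zeta|=d$. The average of $\log|F/(F-\zeta)|$ is $\min(0,\log(|F|/d))$. This is zero at $w_x$ and is nowhere positive. The averaged poles form a measure $\varpi$ of mass at most $2m$. By (24),
$$(1-\eta)\log\frac d{C\varepsilon}\le\int_\Xi\log\coth\frac{\pi|x-\log|w'||}{2\vartheta}\,d\varpi(w')\qquad(x\in\mathcal G).$$
Integrating over $\mathcal G$, we get
$$(1-\eta)(1-4\eta)\,L\log\frac d{C\varepsilon}\le\pi(\pi+4\eta)\,m .$$
Since $\varepsilon=\Delta/L$ and $\eta$ is arbitrary, the lemma follows. ∎

It remains to prove the trace estimate used in Step 3.

**Lemma 4.** *Let $H$ be positive definite, let the numerical range of $Y$ lie in $\{y\ne0:|\arg y|\le\pi-\eta\}$, and put $E=Y-H$. Then*
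$$|\operatorname{tr}Y^\alpha-\operatorname{tr}H^\alpha-\alpha\operatorname{tr}H^{\alpha-1}E|\le C\|E\|_\alpha^\alpha,$$
*where $C$ depends only on $\alpha\in(1,2)$ and $\eta$.*

*Proof.* With $c_\alpha=\pi^{-1}\sin\pi(\alpha-1)$, we have
$$y^\alpha=c_\alpha\int_0^\infty u^{\alpha-2}\Big(y-u+\frac{u^2}{u+y}\Big)du .$$
Let $R=(u+Y)^{-1}$ and $R_0=(u+H)^{-1}$. Both have norm at most $C/u$. The expression to be estimated equals
$$c_\alpha\int_0^\infty u^\alpha\operatorname{tr}[R_0E(R_0-R)]\,du .$$

Let $s_i$ be the singular values of $E$ in decreasing order. Since $R_0-R=R_0ER$, the $i$th singular value of $R_0-R$ is at most $C\min(1/u,s_i/u^2)$. By von Neumann's inequality, the modulus of the trace of a product is at most the sum of the products of corresponding singular values [2]. So the integral is bounded by
$$C\sum_i\int_0^\infty\min(s_iu^{\alpha-2},\,s_i^2u^{\alpha-3})\,du\le C\sum_is_i^\alpha.\qquad∎$$

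*Proof of the lower bounds in Theorem 1.* Put $y=m/L$ and $\Lambda=\log(W/N)$. Lemma 2 says that $\Lambda\ge(\alpha-1)L(1-C_1y)$ for some constant $C_1$. If $C_1y\le1/2$, this is at least $(\alpha-1)Le^{-2C_1y}$.

Suppose that $C_1y>1/2$, and let $C\ge4\pi^2$ be large. If $Le^{-Cy}\le1$, the required bound follows from (9). Otherwise $m\le L^2$ and $Le^{-2\pi^2y}\ge\sqrt L\ge1$. Lemma 3 with $\eta=1$ then gives
$$\Lambda\ge cLe^{-2\pi^2y}-\log(C_0L^2)\ge\tfrac c2Le^{-2\pi^2y}-C'\ge(\alpha-1)Le^{-Cy}-C'.$$
This proves the lower bound in (a).

If $m\le(1-\eta)\pi^{-2}L\log L$, Lemma 3 gives $\Lambda\ge c_\eta L^{\eta^2}-\log(C_0L^2)$. This tends to infinity with $L$, which proves the lower bound in (b). ∎

## 4 Determination of the Parameters

We use the $s$ multiplications to reduce $\kappa$ to the order of $\kappa/s^\alpha=e^{\alpha L}$. We then use the $m$ vectors to accelerate the resulting method.

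**The polynomial.** We construct a real polynomial $\Gamma$ of degree at most $s$, with $\Gamma(0)=0$, such that
$$\Gamma(K)\subset K'=\{\zeta:\ c_1e^{-\alpha L}\le|\zeta|\le2,\ |\arg\zeta|\le\theta\}.\tag{25}$$
Let $M$ be a large constant. For $s\le M$, take $\Gamma(\lambda)=\lambda$.

For $s>M$, put $\delta=(M/s)^\alpha$. Let $\Phi$ be the exterior mapping function of the triangle $\{|\arg\lambda|\le\theta,\ 0\le\operatorname{Re}\lambda\le2\}$, and let $F_s$ be its Faber polynomial of degree $s$. For a convex set, $|F_s-\Phi^s|\le1$ in the exterior, and hence $|F_s|\le2$ on the set (Kövari and Pommerenke [9]). The exterior angle at $0$ is $\alpha\pi$, so the Schwarz–Christoffel formula gives $\log|\Phi(-\delta/2)|\ge c\delta^{1/\alpha}$.

Thus $p(\lambda)=F_s(\lambda+\delta/2)$ satisfies $|p(-\delta)|\ge e^{cM}-1$. Also $|p|\le2$ on $K$ and on the disc $|\lambda|\le\frac12\delta\sin\theta$. Define
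$$\Gamma(\lambda)=\xi\cdot\Big(1-\frac{p(\lambda)-p(0)}{p(-\delta)-p(0)}\Big),\qquad\xi=\frac\lambda{\lambda+\delta}.$$
This is a polynomial of degree at most $s$. By Schwarz's lemma, the second factor is $1+O(e^{-cM}|\xi|)$ on $K$.

On $K$ we have $\frac12\min(1,|\lambda|/\delta)\le|\xi|\le1$ and $|\arg\xi|\le\theta-|\xi|\sin(\theta/2)$. The last inequality is immediate if $|\arg\lambda|\le\theta/2$. Otherwise it follows from $|\arg(\lambda+\delta)|\ge|\operatorname{Im}\lambda|/|\lambda+\delta|$. So (25) holds when $M$ is large.

If $m\le3$, use the first-degree method with error matrix $I-\gamma\Gamma(B)$, for a small constant $\gamma>0$. It has $W\le Cse^{\alpha L}$, which gives the upper bound in (14). From now on, let $l=m-3\ge1$.

**The rational function.** We place zeros and poles in geometric progression. This is a classical way of approximating a fractional power (see Oustaloup et al. [12], and [16] for a related use in iteration). For $h>0$, put
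$$S=1+\frac4{e^{\pi^2/h}-1},\qquad g=\frac{(\alpha-1)h}S .$$
Choose $h$ so that $l(h+g)=\alpha L$, and let $t=lh$. Then
$$t-L=(\alpha-1)L\,\frac{S-1}{S+\alpha-1}\le\frac{4(\alpha-1)L}{e^{\pi^2/h}+3}.\tag{26}$$

Let $\mathcal E=\bigcup_{j=1}^l[jh-g,jh]\subset[0,t]$, and define
$$\Pi(y)=\prod_{j=1}^l\frac{1+ye^{g-jh}}{1+ye^{-jh}}=\exp\int_{\mathcal E}\frac{y\,du}{y+e^u}.$$
In the first quadrant, the imaginary part of the integrand lies between $0$ and $\frac12\operatorname{sech}(\log|y|-u)$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\operatorname{sech}(x-jh)\le\frac\pi h\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi^2j}h\le\frac{\pi S}h .$$
Hence $0\le\arg\Pi\le\pi gS/(2h)=\pi/2-\theta$ in that quadrant.

Let $\phi(\xi)=(1-\xi)(1+4\xi)/(1+\xi)=1+2\xi+O(\xi^2)$. Fix $r>1$ so large that, for $|\xi|\le1/r$, we have $|\phi-1|\le1/2$ and $\operatorname{Im}\phi$ has the sign of $\operatorname{Im}\xi$. Let $M'\ge r^2$ be a large constant, put $R=M'e^t$, and define
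$$\psi(y)=y\,\Pi(y)\,\frac{\phi(1/y)}{\phi(y/R)} .$$
This is a real rational function of degree at most $m$, with $\psi(1)=0$ and $\psi(R)=\infty$. For $\operatorname{Re}y>0$ there are three ranges.

1. If $|y|\le r$, then $|\log\Pi|\le r$. So $|\psi|\le C_2$, independently of $M'$.
2. If $r\le|y|\le R/r$, then $|\arg\psi|<\pi-\theta$. Indeed, in the first quadrant the quotient $\phi(1/y)/\phi(y/R)$ has argument in $[-\pi/3,0]$.
3. If $|y|\ge R/r$, then $|\Pi|\ge e^{lg-1}$ and $|y/\phi(y/R)|\ge R/(r+4)$. So $|\psi|\ge cM'e^{\alpha L}$.

It follows that, for large $M'$, the function $\zeta(y)=-c_1e^{-\alpha L}\psi(y)/(2C_2)$ omits $K'$ in the right half-plane.

**The method.** Put $\rho_0=(R-1)/(R+1)$ and $z=\rho_0(R+y)/(R-y)$. This maps the right half-plane onto $|z|>\rho_0$, and it sends $y=1$ and $y=R$ to $z=1$ and $z=\infty$. We can therefore write
$$\zeta=-\frac{z^{d}-\sum_{j<d}a_jz^{d-1-j}}{\sum_{j<d}b_jz^{d-1-j}}$$
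in lowest terms, with $d\le m$, real coefficients, and $\sum a_j=1$. Take all starting vectors equal to $u^{(0)}$, and let
$$u^{(n+1)}=\sum_{j<d}a_ju^{(n-j)}-\Gamma(B)\sum_{j<d}b_ju^{(n-j)}+\Big(\sum_{j<d}b_j\Big)\Gamma(B)B^{-1}k.\tag{27}$$
Since $\Gamma(\lambda)/\lambda$ is a polynomial, this is an $(m,s)$-method.

By (25), its characteristic roots satisfy $|z|\le\rho_0$ for $\lambda\in K$. Cauchy's formula for the powers of the companion matrix, applied uniformly on $K$, gives $\rho\le\rho_0$. Hence
$$W\le sR/2\le CNe^{t-L}.\tag{28}$$

We have $4/(e^u+3)\le e^{-u/4}$ and $h\le2L/l$. So (26) gives
$$t-L\le(\alpha-1)Le^{-l/L}\le(\alpha-1)Le^{-m/L}+3 .$$
With (28), this proves the upper bound in (a).

Finally, let $m\ge(1+\eta)\pi^{-2}L\log L$, with $L$ large. The bound $h\le2L/l$ and (26) give $t\le L+4\sqrt L$. Then $\pi^2/h=\pi^2l/t\ge\log L$, and a second use of (26) gives $t\le L+4$. With (28), this proves the upper bound in (b) and completes the proof of Theorem 1. ∎

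## 5 Special Cases

**(i) Second-degree methods.** For every fixed $m$, (14) shows that $W_{m,s}$ has order $\kappa/s^{\alpha-1}$. Thus a second-degree method, with any period $s<N$ and any polynomial starting procedure, improves on the best first-degree method with the same cycle length by at most a constant factor. To reach the semi-iterative order, its cycle length must be comparable to $N$.

For example, when $\theta=\pi/4$ the cost has order $\kappa/\sqrt s$, compared with $\kappa^{2/3}$ for semi-iteration. The order-of-magnitude gain that the second vector gives for real eigenvalues [18] is therefore lost at every fixed angle $0<\theta<\pi/2$. The constants in Theorem 1 necessarily degenerate as $\theta\to0$.

**(ii) Long cycles.** Let $s=N^{\gamma+o(1)}$, where $0\le\gamma<1$ is fixed and $\kappa\to\infty$. If $m=o(\log\kappa)$, then $W_{m,s}=\kappa^{1-o(1)}/s^{\alpha-1}$, so the extra vectors do not change the exponent. The threshold for cost $O(N)$ is
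$$m\sim\frac{1-\gamma}{\pi^2}\,\log N\,\log\log N .$$
A cycle as long as $\sqrt N$ therefore only halves the required storage.

**(iii) Block methods.** The lower bounds allow all $m$ vectors to be multiplied by $G$ for the price of one multiplication. They also allow unlimited temporary storage within a cycle. By Horner's rule, method (27) uses only $s$ products with single vectors and a bounded number of temporary vectors. So neither freedom changes the form of (14) or the constant $\pi^{-2}$ in the threshold.

These results concern the worst case over $K$ and the asymptotic measure (6). They do not cover methods whose parameters are computed from inner products. For $m$ much smaller than $L$, Theorem 1 shows that the gain from storage is $e^{\Theta(m)}$, within constant factors, but it does not identify the constant in that exponent.
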